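\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\begin{document}
\title{Counting primal and dual cuts in polyhedral d.c.\ optimization\\ with a separable component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The difference $g-h$ of two polyhedral convex functions on $\R^n$ can be minimized by outer approximation of the primal problem or of its Toland--Singer dual. We study the least numbers $N$ and $N^*$ of cuts with which these two approaches can certify the optimal value. If $h$ is separable with at most $k$ affine pieces per variable, then $N=O(n^6k^4\,2^nN^*)$ for every $g$. The base $2$ is optimal. The analogous bound on $N^*$ in terms of $N$ fails under this assumption, but it holds if $g$ is separable. If both components are separable and have rational data, a formula involving only univariate problems determines each of the two numbers up to a factor polynomial in the input length. We derive exponential lower bounds on $N$ for the two families of test problems of vom Dahl and L\"ohne.
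\end{abstract}

\section{Introduction}

Outer approximation is a standard tool in concave minimization and d.c.\ programming, see e.g.\ \cite{HT}. For proper polyhedral convex functions $g,h\colon\R^n\to\R\cup\{\infty\}$, it can be applied to
\begin{equation}\label{P}\tag{DC}
\min_{x\in\dom g}[g(x)-h(x)]
\end{equation}
as well as to the Toland--Singer dual problem \cite{Singer,Toland}
\begin{equation}\label{D}\tag{DC*}
\min_{y\in\dom h^*}[h^*(y)-g^*(y)].
\end{equation}
Vom Dahl and L\"ohne \cite[Corollary 12]{DL} proved that one of these problems has an optimal solution if and only if the other has one, and that then $\dom g\subseteq\dom h$ and $\dom h^*\subseteq\dom g^*$. We assume throughout that optimal solutions exist, and we write $v$ for the common optimal value.

The \emph{primal method} of \cite{DL} minimizes the concave function $r-h(x)$ over $\epi g$ by the algorithms of \cite{CLW}. Up to preprocessing, these maintain a polyhedron $O\supseteq\epi g$ and add inequalities, called \emph{cuts}, until a minimizer over $O$ is feasible. The \emph{dual method} treats \eqref{D} in the same way. Unlike the earlier algorithms of \cite{LW}, both methods can stop before the whole epigraph is known. They are tested in \cite{DL} on two families of problems. The function $h$ is separable in both families, and $g$ is separable in the first. On the second family the dual method is faster, which the authors attribute to the simple structure of $h$.

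We ask how many cuts can be saved by stopping early, and how many by passing to the dual. For $\theta\le v$, a \emph{$\theta$-relaxation} of \eqref{P} is a polyhedron $O$ with
\[
\epi g\subseteq O\subseteq\epi(h+\theta).
\]
These are exactly the outer approximations which certify the lower bound $\theta$. Let $N_\theta$ be the least number of inequalities describing a $\theta$-relaxation. Let $N^*_\theta$ be the corresponding number for \eqref{D}, that is, for the pair $(h^*,g^*)$. Our results are as follows, where $C$ is an absolute constant.
\begin{itemize}
\item If $h$ is separable with at most $k$ pieces per variable, then
\[
N_\theta\le C\,n^6k^4\,2^n\,N^*_\theta
\]
for every $g$ and every $\theta\le v$ (Theorem \ref{main}). The ratio $N_v/N_v^*$ can equal $2^n/(2n+1)$, so the base $2$ is optimal. In the other direction, $N_v^*$ can be at least $(k-1)^{n/2}$ while $N_v\le nk/2$, for even $n$.
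\item If both $g$ and $h$ are separable with rational data, then, up to a factor polynomial in the input length, $N_v$ equals
\[
\sup_{\lambda\ge0}\;e^{\lambda v}\prod_{i=1}^nA_i(\lambda).
\]
Here $A_i(\lambda)$ is the value of a semi-infinite linear program depending only on the $i$-th summands of $g$ and $h$ (Theorem \ref{formula} and Corollary \ref{rational}).
\end{itemize}
Lower bounds on $N_\theta$ and $N^*_\theta$ hold for every rule of choosing cuts. The upper bounds concern the best choice, and we do not claim that the algorithms of \cite{CLW} find it.

Determining $N_\theta$ is a nested polyhedron problem. Such problems have been studied in the plane \cite{ABOSY}, approximated via set covering \cite{Clarkson,MS}, and shown to be algebraically universal \cite{DHM}. For fixed $n$, the upper bound theorem \cite{McMullen} gives $N_\theta=O((N^*_\theta)^{\lceil n/2\rceil})$, and cyclic polytopes show that this cannot be improved for general $g$ and $h$. The closest precedent we know for a bound linear in the dual quantity is the theorem of K\"onig and Milman \cite{KM}. It compares a covering number of two symmetric convex bodies with that of their polars, up to a factor $C^n$. It concerns coverings by translates and does not determine the best base. Recent work on d.c.\ problems treats solution sets in infinite dimensions \cite{HHY} and the role of the decomposition in cutting-plane approximation \cite{Pirani}.

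Several ideas in the proofs are borrowed. The restriction to facets of the inner polyhedron and the covering formulation go back to \cite{MS}. Rounding and multiplicativity of fractional covers are classical \cite{Lovasz}. The programs defining $A_i(\lambda)$ are modelled on the dual form of the rate--distortion function, and exponentially tilted product distributions are standard in that theory \cite{Berger}. Passing to Hamming neighbourhoods is familiar from the blowing-up method \cite{AGK}. The base $2$ comes from a sharp approximation by exponential sums, in the spirit of a theorem of Erd\H{o}s and K\H{o}v\'ari \cite{EK} on power series with non-negative coefficients.

Section 2 collects two facts on relaxations. Section 3 contains the bounds, and Section 4 applies them to the test problems of \cite{DL}.

As usual, $\dom f$, $\epi f$ and $f^*$ denote the domain, the epigraph and the conjugate of $f$. A proper polyhedral convex function $f$ is \emph{separable with at most $k$ pieces per variable} if $f(x)=\sum_{i=1}^nf_i(x_i)$, where each $f_i$ is the maximum of at most $k$ affine functions on the closed interval $\dom f_i$. We always take $k\ge2$. A \emph{box} is a product of closed intervals, possibly unbounded. For a function $\nu$ on a finite set we write $\nu(S)=\sum_{j\in S}\nu(j)$. A \emph{product distribution} on $J_1\times\dots\times J_n$ is a probability distribution with independent coordinates. The value of the absolute constant $C$ may change between occurrences.

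\section{Relaxations and coverings}

An inequality valid for $\epi g$ either involves only $x$ or can be written as $r\ge\ell(x)$ with an affine function $\ell\le g$. In the second case we call it \emph{non-vertical}.

\begin{proposition}\label{basic}
Let $\theta\le v$.
\begin{enumerate}[(i)]
\item If $r\ge\ell_t(x)$, $t=1,\dots,T$, are the non-vertical inequalities in a description of a $\theta$-relaxation, then $\max_t\ell_t\ge h+\theta$ on $\dom g$.
\item If $\ell_1,\dots,\ell_T\le g$ are affine and $\max_t\ell_t\ge h+\theta$ on a box $B\supseteq\dom g$, then $N_\theta\le T+2n$.
\item If a $\theta$-relaxation of \eqref{P} is generated by $T$ points and directions, then $T\ge N^*_\theta$.
\end{enumerate}
The same statements hold with the roles of \eqref{P} and \eqref{D} exchanged.
\end{proposition}

\begin{proof}
(i) A point $x\in\dom g$ satisfies all other inequalities of the description. Hence every $(x,r)$ with $r\ge\max_t\ell_t(x)$ belongs to the relaxation, and thus to $\epi(h+\theta)$.

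(ii) The set $\{(x,r)\mid x\in B,\ r\ge\max_t\ell_t(x)\}$ is a $\theta$-relaxation.

(iii) The relaxation is the epigraph of a proper polyhedral function $f$ with $h+\theta\le f\le g$. Conjugation gives $g^*+\theta\le f^*+\theta\le h^*$. So $\epi(f^*+\theta)$ is a $\theta$-relaxation of \eqref{D}. It is described by one inequality for each generator of $\epi f$.

The last statement follows from $g^{**}=g$ and $h^{**}=h$.
\end{proof}

By (iii), a method which stores both the inequalities and the generators of its relaxation stores at least $N_\theta+N^*_\theta$ objects. This is true for the primal and for the dual approach.

Both of our upper bounds use the next proposition. The weight function $\nu$ in it must be independent of $x$, whereas the path may depend on $x$.

\begin{proposition}\label{cover}
Let $J=J_1\times\dots\times J_n$ with $1\le|J_i|\le k$, let $\ell_j$, $j\in J$, be affine functions, let $\emptyset\ne B\subseteq\dom h$, and let $\nu\colon J\to[0,\infty)$. For $x\in B$ put
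\[
S_x=\{j\in J\mid\ell_j(x)\ge h(x)+\theta\}.
\]
Assume that for each $x\in B$ there is a continuous path $(P_s)_{s\in[0,1]}$ of product distributions on $J$ such that
\begin{enumerate}[(a)]
\item $P_0\le\nu$ on $J$,
\item $P_s\le\nu$ on $J\setminus S_x$ for all $s$,
\item $P_1(S_x)\ge1/2$.
\end{enumerate}
Then there is $Z\subseteq J$ with $|Z|\le Cn^4k^2\,\nu(J)$ and $\max_{j\in Z}\ell_j\ge h+\theta$ on $B$.
\end{proposition}

\begin{proof}
For $S\subseteq J$, let $S^+$ consist of all indices which differ from some element of $S$ in at most one coordinate. We first show that
\begin{equation}\label{heavy}
\nu(S_x^+)\ge\frac1{4n}\qquad\text{for all }x\in B.
\end{equation}
If $P_0(S_x)\ge1/2$, this follows from (a). Otherwise, (c) and continuity give some $s$ with $P_s(S_x)=1/2$. Draw $j$ and $j'$ independently from $P_s$, and turn $j$ into $j'$ by replacing its coordinates one after another. Each of the $n$ indices so obtained has distribution $P_s$. With probability $1/4$ we have $j\in S_x$ and $j'\notin S_x$, and then one of these indices lies in $S_x^+\setminus S_x$. Hence $nP_s(S_x^+\setminus S_x)\ge1/4$, and (b) gives \eqref{heavy}.

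Next we count the sets $S_x$. For small $\varepsilon>0$, the point $(x,h(x)+\theta-\varepsilon)$ lies in an open cell of the arrangement of the hyperplanes $r=\ell_j(x)$ in $\R^{n+1}$, and this cell determines $S_x$. So the number of different sets $S_x$ is at most
\[
\sum_{i=0}^{n+1}\binom{|J|}{i}\le(k^n+1)^{n+1}\le k^{(n+1)^2}.
\]

Draw $T=\lfloor4n(n+1)^2\nu(J)\ln k\rfloor+1$ indices independently from $\nu/\nu(J)$. By \eqref{heavy}, they miss a given set $S_x^+$ with probability at most $\exp(-T/(4n\nu(J)))<k^{-(n+1)^2}$. Thus some set $Z_0$ of at most $T$ indices meets every $S_x^+$. Then $Z=Z_0^+$ meets every $S_x$, and $|Z|\le nkT$. Since $\nu(J)\ge1$ by (a), the claimed bound follows.
\end{proof}

\section{Bounds on the number of cuts}

We distinguish three cases, according to which components are separable.

\subsection{The case of $h$ being separable}

Our main theorem limits the advantage of the dual approach.

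\begin{theorem}\label{main}
Let $h$ be separable with at most $k$ pieces per variable. Then, for every $\theta\le v$,
\[
N_\theta\le C\,n^6k^4\,2^n\,N^*_\theta .
\]
\end{theorem}

The proof needs two propositions on functions of one variable. In both, $a_1,\dots,a_m$ are affine functions on $\R$, none of which can be omitted from $\varphi=\max_pa_p$, and $d_p=\varphi-a_p\ge0$. We number the functions by increasing slope. Then $d_p$ vanishes exactly between $b_{p-1}$ and $b_p$, where $b_1<\dots<b_{m-1}$ are the breakpoints of $\varphi$, $b_0=-\infty$ and $b_m=\infty$.

\begin{proposition}\label{two}
There is $w\in[0,1]^m$ such that
\[
1\le\sum_{p=1}^mw_pe^{-d_p(t)}\le2\qquad\text{for all }t\in\R.
\]
\end{proposition}

\begin{proof}
The function $u_p=e^{-d_p}$ extends continuously to the compact interval $[-\infty,\infty]$ and equals $1$ on $I_p=[b_{p-1},b_p]$. As $d_p$ is convex, $u_p$ is non-decreasing on $[-\infty,b_p]$ and non-increasing on $[b_{p-1},\infty]$. The formula
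\[
\Psi(w)_p=\max\Big\{0,\;1-\min_{t\in I_p}\sum_{q\ne p}w_qu_q(t)\Big\}
\]
defines a continuous map of $[0,1]^m$ into itself. By Brouwer's theorem it has a fixed point $w$. For $F=\sum_pw_pu_p$ we obtain $\min_{I_p}F\ge1$ for all $p$, with equality whenever $w_p>0$. This proves the lower bound.

For each $p$ with $w_p>0$ choose $t_p\in I_p$ with $F(t_p)=1$. Fix $t\in\R$, and split these indices into those with $t_p\le t$ and those with $t_p>t$. If the first group is non-empty, let $t'$ be the largest of its points $t_p$. Every $u_p$ in this group is non-increasing on $[t',\infty]$. So the group contributes at most $F(t')=1$ to $F(t)$. In the same way, using its smallest point $t_p$, the second group contributes at most $1$. Hence $F(t)\le2$.
\end{proof}

We need such weights for all multiples $\lambda\varphi$, with few changes as $\lambda$ varies. Call $w\in[0,1]^m$ \emph{admissible at} $\lambda\ge0$ if
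\begin{equation}\label{adm}
1\le\sum_{p=1}^mw_pe^{-\lambda d_p(t)}\le2+\frac1n\qquad\text{for all }t\in\R.
\end{equation}

\begin{proposition}\label{scales}
If $m\le k$, then $[0,\infty)$ can be divided into at most $nk^2$ intervals such that, for each of them, a single vector is admissible throughout its closure. For the unbounded interval one can take the all-one vector.
\end{proposition}

\begin{proof}
The case $m=1$ is trivial, so let $m\ge2$. As a function of $t$, the sum in \eqref{adm} is convex and bounded on each of the intervals into which the breakpoints divide $\R$. It therefore attains its maximum at a breakpoint.

The function
\[
\sigma(\lambda)=\sum_{p=1}^m\sum_{q=1}^{m-1}e^{-\lambda d_p(b_q)}
\]
is continuous and non-increasing, with values in $[0,k^2]$. Divide $[0,\infty)$ into at most $nk^2$ intervals, on each of which $\sigma$ decreases by at most $1/n$.

For a bounded interval with right endpoint $\mu$, take $w$ from Proposition \ref{two} applied to $\mu a_1,\dots,\mu a_m$. When $\lambda$ decreases from $\mu$, the sum in \eqref{adm} does not decrease. At a breakpoint it grows by at most $\sigma(\lambda)-\sigma(\mu)\le1/n$, because $w_p\le1$. Thus $w$ is admissible on the whole interval.

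For the unbounded interval take the all-one vector. The lower bound holds because some $d_p(t)$ is zero. At a breakpoint exactly two of the $d_p$ vanish, so the sum tends to $2$ as $\lambda\to\infty$. The same estimate as before gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
On $\dom h_i$ write $h_i=\varphi_i=\max_{p\in J_i}a_{ip}$, where $|J_i|\le k$ and no $a_{ip}$ can be omitted without changing $\varphi_i$ on $\R$. Put $d_{ip}=\varphi_i-a_{ip}$. For $j\in J=J_1\times\dots\times J_n$ define
\[
a_j(x)=\sum_ia_{ij_i}(x_i),\qquad d_j(x)=\sum_id_{ij_i}(x_i),\qquad c_j=\inf_{x\in\dom g}[g(x)-a_j(x)]-\theta .
\]
Since $a_j\le h\le g-\theta$, we have $0\le c_j<\infty$. The affine functions $\ell_j=a_j+c_j+\theta$ satisfy $\ell_j\le g$. On the box $B=\dom h$ we have $d_j=h-a_j$, so the sets in Proposition \ref{cover} are
\begin{equation}\label{Sx}
S_x=\{j\in J\mid d_j(x)\le c_j\}.
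\end{equation}

\emph{Step 1: The dual relaxation.} Take a $\theta$-relaxation of \eqref{D} with $N^*_\theta$ inequalities. Each non-vertical one is given by an affine minorant $y\mapsto z^Ty-r$ of $h^*$, and hence $r\ge h(z)$. Let $X\subseteq\dom h$ be the set of these points $z$. Then $|X|\le N_\theta^*$.

Fix $j$ and write $a_j(x)=y^Tx+b$. We have $y\in\dom h^*$, since $a_j\le h$. Proposition \ref{basic}\,(i), applied to \eqref{D}, gives some $z\in X$ with $z^Ty-h(z)\ge g^*(y)+\theta$. Therefore
\[
c_j=-g^*(y)-b-\theta\ge h(z)-a_j(z)=d_j(z).
\]
It follows that
\begin{equation}\label{dualbound}
e^{-\lambda c_j}\le\sum_{z\in X}e^{-\lambda d_j(z)}\qquad\text{for all }j\in J,\ \lambda\ge0 .
\end{equation}

\emph{Step 2: The weight function.} For a tuple $w=(w_1,\dots,w_n)$ with $w_i\in[0,1]^{J_i}$, write $w(j)=\prod_iw_{ij_i}$. Call $w$ admissible at $\lambda$ if each $w_i$ is. In that case, multiplying the inequalities \eqref{adm} gives
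\begin{equation}\label{partition}
1\le\sum_{j\in J}w(j)e^{-\lambda d_j(x)}\le\Big(2+\frac1n\Big)^n\le2^{n+1}\qquad\text{for all }x\in\R^n .
\end{equation}
Apply Proposition \ref{scales} to each $\varphi_i$ and list all division points in increasing order, with repetitions. This yields numbers $0=\mu_0\le\mu_1\le\dots\le\mu_Q$ with $Q<n^2k^2$ and tuples $w^0,\dots,w^Q$ with the following properties. For $q<Q$, the tuple $w^q$ is admissible on $[\mu_q,\mu_{q+1}]$ and differs from $w^{q+1}$ in at most one of its $n$ vectors. The tuple $w^Q$ consists of all-one vectors and is admissible on $[\mu_Q,\infty)$. Define
\[
\nu(j)=\sum_{q=0}^Qw^q(j)e^{-\mu_qc_j}.
\]
By \eqref{dualbound} and \eqref{partition},
\begin{equation}\label{mass}
\nu(J)\le n^2k^2\,2^{n+1}N^*_\theta .
\end{equation}

\emph{Step 3: The path.} We move a pair $(\lambda,w)$ continuously, starting at $(0,w^0)$. For $q=0,\dots,Q-1$, first raise $\lambda$ from $\mu_q$ to $\mu_{q+1}$ with $w=w^q$. Then move $w$ linearly from $w^q$ to $w^{q+1}$ with $\lambda=\mu_{q+1}$. Finally, let $\lambda$ tend to infinity with $w=w^Q$.

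The admissible tuples at a given $\lambda$ form a convex set, so $w$ is admissible at $\lambda$ along the whole path. During a linear move only one vector changes, which gives $w(j)\le w^q(j)+w^{q+1}(j)$. Together with $c_j\ge0$, this shows that
\begin{equation}\label{dominate}
w(j)e^{-\lambda c_j}\le\nu(j)
\end{equation}
along the whole path.

Fix $x\in B$, and let $P$ be the product distribution proportional to $w(j)e^{-\lambda d_j(x)}$. By \eqref{partition}, it varies continuously along the path and satisfies $P(j)\le w(j)e^{-\lambda d_j(x)}$. At the start we have $\lambda=0$, so \eqref{dominate} gives condition (a) of Proposition \ref{cover}. For $j\notin S_x$ we have $d_j(x)>c_j$ by \eqref{Sx}, so \eqref{dominate} gives (b). As $\lambda\to\infty$, the distribution $P$ concentrates on the non-empty set $\{j\mid d_j(x)=0\}\subseteq S_x$. Stopping at a sufficiently large $\lambda$ gives (c).

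The theorem now follows from Proposition \ref{cover}, Proposition \ref{basic}\,(ii) and \eqref{mass}.
\end{proof}

The theorem has the following geometric consequence.

\begin{corollary}
Let $h$ be separable with at most $k$ pieces per variable. Any $V\ge1$ points of $\epi h$ lie in a polyhedron $O\subseteq\epi h$ described by at most $Cn^6k^4\,2^nV$ inequalities.
\end{corollary}

\begin{proof}
Let $\epi g$ be the convex hull of the points plus the upward vertical ray. Then \eqref{P} has an optimal solution and $v\ge0$. The set $\epi g^*$ is a $0$-relaxation of \eqref{D} described by $V$ inequalities. Apply Theorem \ref{main} with $\theta=0$.
\end{proof}

The next examples show that the base $2$ is optimal and that separability cannot be weakened to blocks of two variables.

\begin{example}\label{sharp}
Let $g=h=\|\cdot\|_1$, so that $k=2$ and $v=0$. The only $0$-relaxations of \eqref{P} and \eqref{D} are $\epi g$ and $\epi h^*=[-1,1]^n\times[0,\infty)$, respectively. Hence $N_0=2^n$ and $N^*_0=2n+1$.
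\end{example}

\begin{example}
Let $n=2m$, let $\psi$ be the support function of a convex $k$-gon, and put
\[
g(x)=h(x)=\sum_{l=1}^m\psi(x_{2l-1},x_{2l}).
\]
Then $N_0=k^m$ and $N^*_0=km+1$. Their ratio is not bounded by any function of $n$ times a fixed power of $k$.
\end{example}

\subsection{The case of $g$ being separable}

\begin{corollary}\label{reverse}
Let $g$ be separable with at most $k$ pieces per variable. Then $N^*_\theta\le Cn^6k^4\,2^nN_\theta$ for every $\theta\le v$. The base $2$ is optimal.
\end{corollary}

\begin{proof}
The conjugate $g^*$ is separable with at most $k+1$ pieces per variable. Apply Theorem \ref{main} to \eqref{D}. For optimality, take the conjugates of the functions in Example \ref{sharp}.
\end{proof}

Separability of $h$ does not give such a bound. The dual approach can then need far more cuts than the primal one.

\begin{example}
Let $n=2m$, and let $\varphi\colon\R\to\R$ be polyhedral convex with $k-1$ breakpoints. For $x,z\in\R^m$ put
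\[
g(x,z)=m\max_{l}[\varphi(x_l)-z_l],\qquad h(x,z)=\sum_{l=1}^m[\varphi(x_l)-z_l].
\]
Then $h$ is separable, $v=0$ and $N_0\le mk$.

Let $b\in\R^m$ be a vector of breakpoints, and choose $y_l$ strictly between the two slopes of $\varphi$ at $b_l$. The vector $\bar y=(y,-1,\dots,-1)$ is a subgradient of $h$ at the point $(b,\varphi(b_1),\dots,\varphi(b_m))$. Since $g\ge h$, with equality at this point, we have $g^*(\bar y)=h^*(\bar y)$. As in Step 1 above, every $0$-relaxation of \eqref{D} has a non-vertical inequality whose slope $(x,z)$ satisfies
\[
\sum_l[y_lx_l-\varphi(x_l)]=\bar y^T(x,z)-h(x,z)\ge h^*(\bar y).
\]
This forces $x=b$. Hence $N_0^*\ge(k-1)^m$.
\end{example}

\subsection{The case of both $g$ and $h$ being separable}

Let $g=\sum_ig_i$ and $h=\sum_ih_i$ be separable. In this subsection, $a_{ip}$ denotes the pieces of $g_i$, so that $g_i=\max_{p\in J_i}a_{ip}$ on $\dom g_i$ with $|J_i|\le k$. For $\lambda\ge0$ define
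\begin{equation}\label{LP}
A_i(\lambda)=\min\Big\{\sum_{p\in J_i}w_p\;\Big|\;w\ge0,\ \ \sum_{p\in J_i}w_pe^{\lambda a_{ip}(t)}\ge e^{\lambda h_i(t)}\text{ for all }t\in\dom g_i\Big\}
\end{equation}
and put
\[
\Phi_\theta=\sup_{\lambda\ge0}\;e^{\lambda\theta}\prod_{i=1}^nA_i(\lambda).
\]
Let $v_i$ be the minimum of $g_i-h_i$ over $\dom g_i$, so that $v=\sum_iv_i$. The vector with all entries $e^{-\lambda v_i}$ is feasible in \eqref{LP}. Hence the minimum exists and $0<A_i(\lambda)\le ke^{-\lambda v_i}$. Since $A_i(0)=1$, we have $1\le\Phi_\theta\le k^n$ for $\theta\le v$.

\begin{theorem}\label{formula}
Let $g$ and $h$ be separable, where $g$ has at most $k$ pieces per variable.
\begin{enumerate}[(i)]
\item For every $\theta\le v$ we have $N_\theta\ge\Phi_\theta/(n+1)$.
\item Let $x^0$ be an optimal solution of \eqref{P}. Let $M$ be the largest of the numbers $h_i(x^0_i)-b(x^0_i)$, where $1\le i\le n$ and $b$ is an affine piece of $h_i$. For every $\theta<v$,
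\[
N_\theta\le Cn^6k^3\ln\Big(nk\Big(1+\frac{M}{v-\theta}\Big)\Big)\,\Phi_\theta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
As before, put $J=J_1\times\dots\times J_n$ and $a_j(x)=\sum_ia_{ij_i}(x_i)$. Then $g=\max_{j\in J}a_j$ on $\dom g$.

(i) Let $\ell\le g$ be affine. The convex sets $\{x\in\dom g\mid a_j(x)<\ell(x)\}$, $j\in J$, have empty intersection. By Helly's theorem, so do some $n+1$ or fewer of them. Hence $\ell$ is bounded above on $\dom g$ by the maximum of at most $n+1$ functions $a_j$. With Proposition \ref{basic}\,(i), we find $Z\subseteq J$ such that $|Z|\le(n+1)N_\theta$ and $\max_{j\in Z}a_j\ge h+\theta$ on $\dom g$.

Fix $\lambda\ge0$. The function $\omega$ which equals $e^{-\lambda\theta}$ on $Z$ and zero elsewhere satisfies
\begin{equation}\label{product}
\sum_{j\in J}\omega(j)e^{\lambda(a_j(x)-h(x))}\ge1\qquad\text{for all }x\in\dom g.
\end{equation}
We claim that every $\omega\ge0$ satisfying \eqref{product} has $\omega(J)\ge\prod_iA_i(\lambda)$. For $n=1$ this is the definition of $A_1$. For $n>1$, fix $x_2,\dots,x_n$ and write $j=(p,j')$. The numbers
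\[
w_p=\sum_{j'}\omega(p,j')\prod_{i\ge2}e^{\lambda(a_{ij_i}(x_i)-h_i(x_i))}
\]
are feasible in \eqref{LP} for $i=1$. Thus $\sum_pw_p\ge A_1(\lambda)$. This means that $j'\mapsto\sum_p\omega(p,j')/A_1(\lambda)$ satisfies \eqref{product} in the remaining $n-1$ variables, and the claim follows by induction. We conclude that $|Z|\ge e^{\lambda\theta}\prod_iA_i(\lambda)$, which proves (i).

(ii) Put $\eta=v-\theta$. We may translate the variables and add constants to the summands, provided that $\theta$ is shifted along with $v$. This changes none of $N_\theta$, $\Phi_\theta$ and $M$. So assume that $x^0=0$ and $g_i(0)=h_i(0)=0$. Then $v_i=0$ and $\theta=-\eta$. Define
\[
\lambda_q=\frac{1}{n(M+\eta)}\Big(1+\frac1{nk}\Big)^q,\qquad q=0,1,\dots,
\]
and let $Q$ be the least index with $\lambda_Q\ge nk/\eta$. Then
\[
1\le Q\le Cnk\ln\big(nk(1+M/\eta)\big).
\]
Let $w_i^q$ be optimal in \eqref{LP} at $\lambda_q$, and let $w^q=(w^q_1,\dots,w^q_n)$. We again write $w(j)=\prod_iw_{ij_i}$. Powers of vectors are taken componentwise.

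For $0<s\le1$, the vector $(w_i^q)^s$ is feasible in \eqref{LP} at $s\lambda_q$, because $\sum_pu_p^s\ge(\sum_pu_p)^s$ for $u\ge0$. By H\"older's inequality, the sum of its entries is at most
\begin{equation}\label{holder}
k^{1-s}A_i(\lambda_q)^s .
\end{equation}

We construct a path of pairs $(\lambda,w)$ from $(\lambda_0,w^0)$ to $(\lambda_Q,w^Q)$ in $Q$ stages. In stage $q$, first keep $\lambda=\lambda_{q-1}$ and move $w_i$ linearly from $w_i^{q-1}$ to $(w_i^q)^{\lambda/\lambda_q}$, for one $i$ after another. Then raise $\lambda$ to $\lambda_q$ with $w=(w^q)^{\lambda/\lambda_q}$. The path consists of $(n+1)Q$ segments, and each $w_i$ is feasible in \eqref{LP} at the current $\lambda$.

Throughout stage $q$, the sum of the entries of $w_i$ is bounded by \eqref{holder} with $s=\lambda/\lambda_q$. For $w_i^{q-1}$ this follows from its optimality. Since $1-s\le1/(nk)$ and $\Phi_\theta\ge1$, we obtain
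\[
\sum_{j\in J}e^{\lambda\theta}w(j)\le k^{n(1-s)}\Phi_\theta^s\le e\,\Phi_\theta
\]
along the path. Let $\nu(j)$ be the sum of the values of $e^{\lambda\theta}w(j)$ at all endpoints of segments. Then $\nu(J)\le CnQ\,\Phi_\theta$. On each segment, $e^{\lambda\theta}w(j)$ is an affine function or a multiple of an exponential function of the parameter, and hence monotone. Thus $e^{\lambda\theta}w(j)\le\nu(j)$ along the path.

We apply Proposition \ref{cover} with $\ell_j=a_j$, $B=\dom g$ and the weight function $e\nu$. Fix $x\in B$, and let $P$ be the product distribution proportional to $w(j)e^{\lambda(a_j(x)-h(x))}$. By feasibility, the normalizing sum is at least $1$. Therefore
\[
P(j)\le e^{\lambda\theta}w(j)\le\nu(j)\qquad\text{for }j\notin S_x .
\]
At the end of the path, the first of these inequalities gives
\[
P(J\setminus S_x)\le e^{-\lambda_Q\eta}\prod_iA_i(\lambda_Q)\le e^{-nk}k^n\le\frac12 .
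\]
So (b) and (c) hold on this path.

To obtain (a), we prepend the segment on which $w=w^0$ and $\lambda=s\lambda_0$, $0\le s\le1$. Put $f_{ip}=a_{ip}-h_i$. Let $t\in\dom g_i$, and let $b$ be a piece of $h_i$ with $b(t)=h_i(t)$. Then $st\in\dom g_i$ and
\[
f_{ip}(st)\le(a_{ip}-b)(st)=sf_{ip}(t)+(1-s)\big(a_{ip}(0)-b(0)\big)\le sf_{ip}(t)+M .
\]
The constraint of \eqref{LP} at $\lambda_0$ and the point $st$ therefore gives $\sum_pw^0_{ip}e^{\lambda f_{ip}(t)}\ge e^{-\lambda_0M}$. On the new segment, the normalizing sum of $P$ is thus at least $e^{-n\lambda_0M}$. If $\lambda=0$ or $j\notin S_x$, then $\lambda(a_j(x)-h(x))\le0$, and so
\[
P(j)\le e^{n\lambda_0M}w^0(j)\le e^{\lambda_0(nM+\eta)}\nu(j)\le e\,\nu(j).
\]
This proves (a), as well as (b) on the new segment.

Proposition \ref{cover} yields $Z\subseteq J$ with $|Z|\le Cn^5k^2Q\,\Phi_\theta$ and $\max_{j\in Z}a_j\ge h+\theta$ on $\dom g$. Proposition \ref{basic}\,(ii) completes the proof.
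\end{proof}

For rational data, the upper bound extends to $\theta=v$.

\begin{corollary}\label{rational}
Let $g$ and $h$ be separable, and let the pieces and domains of their summands be given by rational data of total encoding length $L$. Then
\[
\frac{\Phi_v}{n+1}\le N_v\le L^C\,\Phi_v .
\]
The same holds for $N^*_v$, with $\Phi_v$ computed from $(h^*,g^*)$.
\end{corollary}

\begin{proof}
If a rational linear program has a finite value, then this value and some optimal solution have encoding length polynomial in the number of variables and in the largest encoding length of a single row, the objective included \cite[Section 10.2]{Schrijver}.

For non-empty $Z\subseteq J$, let $v_Z$ be the infimum of $\max_{j\in Z}a_j-h$ over $\dom g$. It is the minimum, over the affine pieces $b$ of $h$, of the values of the linear programs
\[
\inf\{r-b(x)\mid x\in\dom g,\ r\ge a_j(x)\text{ for all }j\in Z\}.
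\]
So $v_Z$ is either $-\infty$ or a rational number of encoding length at most $L^C$. Moreover, $v_Z\le v_J=v$. Hence there is $\eta\ge2^{-L^C}$ such that $v_Z\ge v-\eta$ implies $v_Z=v$. We can also choose $x^0$ so that $M\le2^{L^C}$.

The set $Z$ constructed in the proof of Theorem \ref{formula}\,(ii) for $\theta=v-\eta$ then satisfies $v_Z=v$ and $|Z|\le L^C\Phi_{v-\eta}\le L^C\Phi_v$. Proposition \ref{basic}\,(ii) gives the upper bound, and Theorem \ref{formula}\,(i) gives the lower bound. Finally, $h^*$ and $g^*$ are separable and have encoding length polynomial in $L$.
\end{proof}

For identical summands we obtain exact growth rates.

\begin{corollary}\label{rates}
Let $g_1,h_1$ be proper polyhedral convex functions on $\R$ with rational data such that $g_1-h_1$ has minimum $0$ over $\dom g_1$. Put $g(x)=\sum_{i=1}^ng_1(x_i)$ and $h(x)=\sum_{i=1}^nh_1(x_i)$. Then the limits $\alpha=\lim_{n\to\infty}N_0^{1/n}$ and $\alpha^*=\lim_{n\to\infty}(N^*_0)^{1/n}$ exist, and
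\[
\alpha=\sup_{\lambda\ge0}A_1(\lambda),\qquad\frac12\le\frac{\alpha}{\alpha^*}\le2 .
\]
Both bounds on the ratio are attained. Moreover, $\alpha=1$ if and only if some affine function lies between $h_1$ and $g_1$ on $\dom g_1$.
\end{corollary}

\begin{proof}
The limits and the formula follow from Corollary \ref{rational}. The bounds follow from Theorem \ref{main} and Corollary \ref{reverse}. They are attained by the functions of Example \ref{sharp} and their conjugates.

If an affine function lies between $h_1$ and $g_1$ on $\dom g_1$, then $N_0\le2n+1$ and $\alpha=1$. Conversely, let $\alpha=1$. For each $\lambda>0$ there is a feasible vector $w$ in \eqref{LP} whose entries sum to $1$. It satisfies
\[
\sum_pw_p\,\frac{e^{\lambda(a_{1p}(t)-h_1(t))}-1}{\lambda}\ge0\qquad\text{for all }t\in\dom g_1 .
\]
If $\bar w$ is a cluster point of these vectors as $\lambda\to0$, then $h_1\le\sum_p\bar w_pa_{1p}\le g_1$ on $\dom g_1$.
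\end{proof}

\section{Test problems}

We now turn to the two families of \cite[Section 4]{DL}. For $0<\rho\le1$ put
\[
\beta(\rho)=\sup_{\tau\ge0}\frac{e^{\rho\tau}}{\cosh\tau}=(1+\rho)^{\frac{1+\rho}2}(1-\rho)^{\frac{1-\rho}2},
\]
where $0^0=1$. Its logarithm is the classical large deviation rate of a sum of random signs.

\begin{example}\label{location}
The first family consists of the location problems with
\[
g(x)=\sum_{l=1}^{m_G}\|x-u^l\|_1,\qquad h(x)=\sum_{l=1}^{m_H}\|x-z^l\|_1,\qquad\rho=\frac{m_H}{m_G}\le1 .
\]
The pieces of $g_i$ have slopes in $[-m_G,m_G]$. Choose $K$ such that $a_{ip}(0)\le K$ and $h_i(t)\ge m_H|t|-K$ for all $i$, $p$ and $t$. For $\lambda>0$, adding the constraints of \eqref{LP} at $t=\pm\tau/(\lambda m_G)$ gives
\[
A_i(\lambda)\,e^{\lambda K}\cosh\tau\ge e^{\rho\tau-\lambda K}.
\]
Thus $A_i(\lambda)\ge e^{-2\lambda K}\beta(\rho)$. Letting $\lambda\to0$ and using Theorem \ref{formula}\,(i), we obtain
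\[
N_\theta\ge\frac{\beta(\rho)^n}{n+1}\qquad\text{for every }\theta\le v .
\]
The instances in \cite{DL} have $m_G=20$ and $m_H=15$, for which $\beta(3/4)=7^{7/8}/4>1.37$.

If all points $u^l$ and $z^l$ are zero, then the two weights $\beta(\rho)/2$ are feasible in \eqref{LP} for every $\lambda$. In Corollary \ref{rates} we then have $\alpha=\beta(\rho)$. Also $\alpha^*=1$, because $h^*$ is the indicator function of a cube. As $\beta(\rho)\to2$ for $\rho\to1$, the base $2$ in Theorem \ref{main} is optimal even among problems with a unique optimal solution.
\end{example}

\begin{example}
The second family, which originates in \cite{FBB}, is given by
\[
g(x)=|x_1-1|+200\sum_{i=2}^n\max\{0,|x_{i-1}|-x_i\},\qquad h(x)=100\sum_{i=2}^n(|x_{i-1}|-x_i).
\]
Here $v=0$. The function $h$ is separable and sublinear, so $h^*$ is the indicator function of a box. Hence $N^*_\theta\le2n+1$ for all $\theta\le0$.

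Let $n\ge3$. Set $x_n$ and all variables with odd index equal to zero. On the remaining $m=\lfloor(n-1)/2\rfloor$ variables, the two functions become
\[
1+\sum_i(300|x_i|-100x_i)\qquad\text{and}\qquad\sum_i(100|x_i|-100x_i).
\]
A $\theta$-relaxation restricts to a $\theta$-relaxation of this smaller problem. Up to a constant and a common linear term, that problem is Example \ref{location} with $\rho=1/3$. Therefore
\[
N_\theta\ge\frac{(32/27)^{m/3}}{m+1}\qquad\text{for every }\theta\le0 .
\]
So the primal approach needs exponentially many cuts on this family, while linearly many suffice for the dual one. By Proposition \ref{basic}\,(iii), every dual relaxation nevertheless needs exponentially many generators.
\end{example}

\section{Summary}

If $h$ is separable, passing to the dual problem reduces the least possible number of cuts by at most $2^n$ times a polynomial in $n$ and the number of pieces per variable (Theorem \ref{main}). The base $2$ is optimal, and the symmetric statement holds if $g$ is separable (Corollary \ref{reverse}). For two separable components with rational data, Corollary \ref{rational} determines both numbers up to a factor polynomial in the input length. On both test families of \cite{DL}, every primal or dual relaxation that certifies a finite lower bound has exponentially many inequalities or generators. We have not optimized the polynomial factors, and we do not know whether the dependence on $k$ in Theorem \ref{main} is necessary.

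\end{document}
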